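# One Blind Worker Can Choose the Model That signSGD with Majority Vote Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

signSGD with majority vote drives the gradient to zero even when a minority of workers are *blind* adversaries, who must decide which sign bits to flip before seeing them. In an overparameterised problem this leaves a manifold of possible answers, and we ask who chooses among them. For nonlinear least squares with non-degenerate Gaussian gradient noise, we prove that one blind worker can. It listens to the server's broadcasts, never sees a gradient, and rectifies the gradient noise into motion along any prescribed path of minimisers. Under a uniform regularity assumption, consider a run of $K$ steps with fixed batch size and the standard learning rate $\eta\propto K^{-1/2}$. Every minimiser can be forced as the final model if and only if the permitted rate of bit flips is $\omega(K^{-1/4})$. The training loss is still $O(K^{-1/2})$. For linear models, weight decay of order $K^{-1/4}$ defeats every blind attack with vanishing flip rate and preserves this loss bound.

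## 1 Introduction

When a network has more weights than training constraints, its zero-loss parameters typically form a manifold (Cooper, 2021). Two points on this manifold agree on the training set but may disagree on new inputs. A guarantee that training reaches the manifold therefore leaves much about the model undecided.

Bernstein, Zhao, Azizzadenesheli and Anandkumar (2019) proved a convergence guarantee for signSGD with majority vote. Their adversaries multiply a stochastic gradient by a vector fixed before that gradient is seen. They present this as a model of network faults, in contrast to stronger attackers who can steer training towards bad minimisers.

The contrast is plausible. At a critical point every sign bit is a fair coin, and a coin flipped over unseen is still fair. Elsewhere a blind minority can weaken the expected vote in a coordinate but cannot reverse it. It appears able only to slow training down.

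We ask whether a blind adversary can also decide *where* training ends. We show that it can, while obeying four restrictions:

- **W1** it controls a single worker;
- **W2** it never sees a gradient, including its own;
- **W3** it flips a vanishing fraction of its bits;
- **W4** it leaves the guarantee on the training loss intact.

Noise keeps the iterate jiggling across the manifold, and the vote keeps pulling it back. By weakening that pull at selected moments, the adversary turns the jiggling into steady travel along the manifold. The broadcasts reveal which moments to select. Algorithm 1 gives the attack.

We prove that the attack makes the iterate follow a flow of the adversary's choice (Theorem 1). We then show that no blind minority does essentially better, even if it knows the objective (Theorems 2 and 3). Finally, we give a defence for linear models (Theorem 4).

> **Algorithm 1: the blind ratchet.**
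> **Require:** number of workers $M$, learning rate $\eta$, batch size $n$, duration $N$, fault rate $\delta\in(0,1]$, and a desired velocity $u(t,x)$ with entries bounded by $u_{\max}$.
>
> Set $\varepsilon=\eta\sqrt n$, $\ \ell=\lceil\varepsilon^{-6/5}\rceil$ and $b=Mu_{\max}/(\delta N\eta)+\varepsilon^{11/20}$.
>
> For $k=0,\dots,N-1$, put $k'=\ell\lfloor k/\ell\rfloor$ and $\phi_k=(1,\sqrt n\,(x_k-x_{k'}))\in\mathbb R^{d+1}$. For each coordinate $i$:
>
> 1. *Forecast the vote:* $\ p_{k,i}=\phi_k^T\big(I+\sum_{j=k'}^{k}\phi_j\phi_j^T\big)^{-1}\sum_{j=k'}^{k-1}\tilde s_{j,i}\phi_j$.
> 2. *Aim:* $\ \zeta_{k,i}=Mu_i(k/N,x_k)/(\delta N\eta\,p_{k,i})$ if $|p_{k,i}|\ge b$, and $\zeta_{k,i}=0$ otherwise. Thus $|\zeta_{k,i}|\le1$.
> 3. *Flip unseen:* multiply the outgoing bit by $v=-1$ with probability $\delta(1+\zeta_{k,i})/2$, and by $v=1$ otherwise.
> 4. *Listen:* on receiving the vote $s_{k,i}$, store $\tilde s_{k,i}=Ms_{k,i}/(M-1+v)$.

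## 2 Related Work

Physicists have long known that position-dependent diffusion can convert fluctuations into transport (Büttiker, 1987; Landauer, 1988). Our attack borrows this idea of a Brownian ratchet. We now place it within the optimisation literature.

**Fault tolerance of majority vote:** the algorithm is due to Bernstein et al. (2018), and the blind adversary to Bernstein et al. (2019). Park and Lee (2024) reweight votes against sign flips. Akoun and Meyer (2022) and Mengoli et al. (2025) treat omniscient adversaries. Paz et al. (2026) obtain convergence against every omniscient minority with growing batches. These guarantees bound the gradient norm and leave open which critical point is found.

**Steering attacks:** El Mhamdi et al. (2018) and Baruch et al. (2019) steer robust aggregators using crafted gradients. Shumailov et al. (2021) manipulate SGD by reordering data. These attackers choose a submitted gradient or the examples behind it. Ours chooses only a mask for bits it cannot read.

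**Dynamics near a manifold of minimisers:** we separate fast normal motion from slow tangential motion, following Katzenberger (1991) and Li et al. (2022). In the latter work, honest SGD moves along the manifold on a time scale of $\eta^{-2}$ steps. Our attack needs about $\eta^{-3/2}$.

**Convergence of iterates:** the closest mathematical precedent is due to Dereich and Kassing (2021). They allow any drift comparable in size and direction to the negative gradient. On Łojasiewicz landscapes they prove that bounded iterates converge for steps $\eta_k\propto k^{-\gamma}$ with $\gamma>2/3$, which is the condition $\sum\eta_k^{3/2}<\infty$. They also construct a diffusion that circles forever at the critical rate (Dereich and Kassing, 2022). The exponent $3/2$ is therefore already in their work, and Theorem 2 is a finite-horizon relative of it. Our contribution is control. The objective and the algorithm are given, and a single blind worker, using only the broadcasts, takes the iterate to a prescribed destination.

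## 3 Theory

### 3.1 Assumptions

Let $M\ge3$ be odd and $\eta\le\frac12$, and take $\operatorname{sign}(0)=1$. Majority vote without momentum is

$$x_{k+1}=x_k-\eta(s_k+\lambda x_k),\qquad s_k=\operatorname{sign}\Big(\sum_{j=1}^M v_{k,j}\odot\operatorname{sign}(\tilde g_{k,j})\Big).$$

Here $\odot$ is the element-wise product and $v_{k,j}\in\{\pm1\}^d$ is worker $j$'s *mask*. Honest workers use the all-ones mask. The weight decay $\lambda$ is zero except in Theorem 4. Let $\mathcal F_k$ be generated by $x_0$ and by the masks and gradients of the steps before $k$.

**Definition 1 (Adversaries).** A *blind minority* is a fixed set of fewer than $M/2$ workers whose masks at step $k$ are, given $\mathcal F_k$, independent of that step's stochastic gradients. Its members may collude and may know the objective. It has *fault rate* $\delta$ if, given $\mathcal F_k$, each mask entry is $-1$ with probability at most $\delta$. A *listener* is a single blind worker that observes only $x_0$ and the broadcasts.

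**Assumption 1 (Overparameterised least squares).** The objective is $f=\frac12\|r\|^2$, where $r:\mathbb R^d\to\mathbb R^m$ is $C^3$ and $m<d$.

Write $J$ for the Jacobian of $r$, and set $g=J^Tr$, $H=J^TJ$ and $Z=\{x:r(x)=0\}$. We call the points of $Z$ minimisers.

For the noise we take the principal example of the unimodal symmetric noise in Bernstein et al. (2019). It may depend on position and be correlated across coordinates.

**Assumption 2 (Gaussian noise).** Given $\mathcal F_k$, the mini-batch gradients $\tilde g_{k,j}$ are independent with law $\mathcal N(g(x_k),\Sigma(x_k)/n)$, where $n\ge1$ and $\Sigma$ is $C^2$.

Put $\sigma_i=\sqrt{\Sigma_{ii}}$, $D=\operatorname{diag}(\sigma_i)$ and $\Gamma=D^{-1}\Sigma D^{-1}$.

**Definition 2 (Regular point).** A point is *regular* if $J$ has full row rank there, and $\sigma_i>0$ and $(H\Gamma H)_{ii}>0$ for every $i$.

The last condition says that noise in the iterate shakes every gradient component. Given the other two, it holds whenever $J$ has no zero column and $\Sigma\succeq\nu H$ for some $\nu>0$, since then $(H\Gamma H)_{ii}\ge\nu\|JD^{-1}J^TJe_i\|^2>0$. This covers isotropic noise and label noise ($\Sigma\propto H$).

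At regular points define

$$A=D^{-1}J^T,\qquad B=A(JA)^{-1},\qquad \Pi=I-BJ.$$

Then $\Pi A=0$ and $\Pi$ is a projection onto $\ker J$, which on $Z$ is the tangent space. The projection is orthogonal when the $\sigma_i$ are all equal.

Our first two theorems are local. For complete training runs we also use the following assumption.

**Assumption 3 (Uniform regularity).** On $\mathbb R^d$, the maps $J$ and $\Sigma$ and their first two derivatives are bounded. The quantities $\lambda_{\min}(JJ^T)$, $\sigma_i$ and $(H\Gamma H)_{ii}$ are bounded away from zero.

Examples include full-row-rank linear regression with no zero column and isotropic noise, and its small, smooth, compactly supported perturbations. These examples satisfy all four assumptions of Bernstein et al. (2019).

Constants $c,C>0$ may depend on the problem, on $M$, and on whatever a theorem declares fixed. They never depend on $\eta,n,N,K,\delta$ or the adversary's strategy.

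### 3.2 Steering by a Single Worker

All proofs are in Appendix A. An attack lasting $N$ steps is governed by three numbers:

$$\varepsilon=\eta\sqrt n,\qquad R=\delta N\eta\sqrt\varepsilon,\qquad Q=\eta\sqrt N+N\eta\,\varepsilon^{3/2}.$$

Near $Z$, the typical signal-to-noise ratio is of order $\sqrt\varepsilon$. We call $R$ the *reach* of the attack. The quantity $Q$ bounds how far an honest run wanders along $Z$ in the same time.

> **Theorem 1 (A listener controls the iterate).** Let Assumptions 1 and 2 hold. Fix $C_0>0$, a point $z_0\in Z$, and a bounded Lipschitz map $u:[0,1]\times\mathbb R^d\to\mathbb R^d$. Suppose that
> $$\dot z=\Pi(z)\,u(t,z),\qquad z(0)=z_0,$$
> has a solution on $[0,1]$ consisting of regular points. Let one worker run Algorithm 1 and the others be honest. If $f(x_0)\le C_0\eta/\sqrt n$, then
> $$\mathbb E\min\Big\{1,\ \max_{k\le N}\|x_k-z(k/N)\|\Big\}\le C\Big(\|x_0-z_0\|+\frac1R+\varepsilon^{1/21}+Q\Big).$$

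The hypothesis on $f(x_0)$ says that training has reached its noise floor. The exponent $1/21$ is not optimised.

**Remark 1:** the listener can impose any $C^2$ path $\gamma$ of regular minimisers. Take $u(t,x)=\dot\gamma(t)$, and note that $\Pi\dot\gamma=\dot\gamma$.

**Remark 2:** the listener need not know $f$. Suppose the $\sigma_i$ are equal, and let $h$ be a private loss with bounded Lipschitz gradient, such as the error on a backdoor input. Then $u=-T\nabla h$ makes majority vote run the gradient flow of $h$ on $Z$ for time $T$.

**Remark 3:** for fixed $n$ and $x_0\to z_0$, the error vanishes as $\eta\to0$ whenever $\eta^{-3/2}/\delta\ll N\ll\eta^{-2}$. The attack is over before an honest run would have moved.

**Remark 4:** larger batches increase the reach. The robustness theorem of Bernstein et al. (2019) uses a schedule of the form $n=K$, $\eta=\eta_0/\sqrt K$. For small $\eta_0$ and $x_0\to z_0$, taking $\delta=1$ and $N=\lceil\sqrt K/\eta_0^2\rceil$ gives error $O(\eta_0^{1/21})+o(1)$ as $K\to\infty$.

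### 3.3 The Subtleties of Blind Steering

Write $S_k=\sqrt nD^{-1}g(x_k)$ for the vector of signed signal-to-noise ratios, and let

$$\kappa=\sqrt{2/\pi}\;M\,2^{1-M}\binom{M-1}{(M-1)/2}.$$

> **Lemma 1 (Response of the vote).** Suppose $x_k$ is regular. Condition on $\mathcal F_k$ and on the masks of a blind minority at step $k$. Let $\bar v_i$ be the average of all $M$ masks in coordinate $i$. Then, dropping the index $k$,
> $$\mathbb E s_i=\kappa\bar v_iS_i+O(|S_i|^3),\qquad |\mathbb Es_i|\le C\min\{|S_i|,1\},\qquad S_i\,\mathbb Es_i\ge c\min\{S_i^2,|S_i|\}.$$

The last inequality is why training converges. The first relation is what the adversary exploits, since it can adjust $\bar v_i$ separately in each coordinate.

Here is an informal example. Take $f=\frac12(x_1+x_2)^2$ with unit noise and $n=1$, so that both gradient components equal $S=x_1+x_2$. Let one worker invert its first bit while $S>0$ and its second bit while $S<0$. In both cases the expected change in $x_1-x_2$ is approximately

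$$+\frac{2\kappa\eta}{M}\,|S|.$$

The gradient averages to zero but its absolute value does not. Since $|S|$ is typically of order $\sqrt\eta$, the iterate travels along the line $x_1+x_2=0$ at a speed of order $\eta^{3/2}$ per step.

Feedback is essential. If the masks are chosen independently of the run and $x_0\in Z$, then negating all the noise in this example negates $x_k-x_0$, so no direction is favoured. In particular, always inverting is the worst attack for the usual descent bound, yet it produces no drift here.

Extending the example raises three difficulties.

1. The restoring force is at least as strong as the adversary's push, and $Z$ is curved. We use a change of variable that cancels this force (Lemma 3).
2. The adversary is powerless in a coordinate whose gradient is nearly zero. We show that this is rare, whatever the adversary does (Lemma 4).
3. The listener must learn a moving bias of size $\sqrt\varepsilon$. Averaging would need well over $1/\varepsilon$ votes, and the bias changes within that time. But the bias is locally an affine function of the *known* iterate, and that function changes much more slowly. Regression therefore succeeds (Lemma 5).

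### 3.4 The Threshold for Steering

The reach also limits every other blind attack.

> **Theorem 2 (Reach bounds displacement).** Let Assumptions 1 and 2 hold. Fix $C_0>0$ and a regular point $z_0\in Z$, and suppose $f(x_0)\le C_0\eta/\sqrt n$. For every blind minority with fault rate $\delta$,
> $$\mathbb E\min\Big\{1,\ \max_{k\le N}\|x_k-z_0\|\Big\}\le C\big(\|x_0-z_0\|+R+\eta^{1/3}+Q\big).$$
> If instead the minority flips at most $F$ bits in expectation, at times of its choosing, the bound holds with $F\eta\sqrt\varepsilon\log(1/\eta)$ in place of $R$.

For a complete training run we obtain an exact threshold.

> **Theorem 3 (Who chooses the final model).** Let Assumptions 1 to 3 hold. Fix $x_0\in\mathbb R^d$ and $\eta_0>0$. Run $K$ steps with $\eta=\eta_0/\sqrt K$, batch size $n\le K^{1/3}$ and fault rate $\delta=\delta_K$. For large $K$, the following hold.
>
> **(a)** Against every blind minority, $\mathbb Ef(x_k)\le C/\sqrt{nK}$ whenever $CK^{3/4}\le k\le K$.
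>
> **(b)** If $\delta(nK)^{1/4}\to\infty$, then for every $y\in Z$ some listener with fault rate $\delta$ makes $x_K\to y$ in probability. It can do so with at most $F_K$ flips in expectation, for any prescribed $F_K=\omega(K^{3/4}n^{-1/4})$.
>
> **(c)** Against every blind minority with fault rate $\delta$,
> $$\mathbb E\|x_K-x_0\|\le C\big(1+\delta(nK)^{1/4}\big).$$
> Moreover $Z$ is unbounded. Hence if $\delta(nK)^{1/4}\not\to\infty$, some $y\in Z$ cannot be forced by any blind minority.

**Remark 1:** the threshold is the same for one listener as for a colluding minority that knows $f$.

**Remark 2:** the listener in (b) is supplied in advance with paths in $Z$ leading to $y$. For affine $r$ these can be straight segments.

**Remark 3:** lowering the learning rate is an expensive defence. For fixed $n$ and $\delta=1$, the reach over $K$ steps is bounded only if $\eta=O(K^{-2/3})$. The usual descent bound, of order $1/(\eta K)+\eta$, is then at best $K^{-1/3}$.

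### 3.5 Robustness Through Weight Decay

The algorithm of Bernstein et al. (2019) includes weight decay, although their theory sets it to zero. At the right scale it is a cheaper defence.

> **Theorem 4 (Weight decay limits steering).** In the setting of Theorem 3, suppose $r$ is affine and $\Sigma$ is constant. Let $x^\dagger$ minimise $\sum_i\sigma_ix_i^2$ over $Z$, and set $\lambda=\sqrt\varepsilon$. For large $K$ and every blind minority with fault rate $\delta$,
> $$\mathbb Ef(x_K)\le \frac{C}{\sqrt{nK}},\qquad \mathbb E\|x_K-x^\dagger\|\le C(\delta+\varepsilon^{1/4}).$$

The adversary's term falls from $\delta(nK)^{1/4}$ to $\delta$, and the loss bound keeps its order.

## 4 Discussion and Conclusion

A blind minority cannot stop majority vote from converging, but one blind worker can decide where it converges. The worker needs only persistent gradient noise and the broadcasts. For overparameterised models, a fault tolerance guarantee should therefore bound the adversary's influence on the parameters as well as the gradient norm.

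The results have limits. The constants depend on $d$ and $M$, and we report no experiments, so we make no claim about the cost of attacking a particular large network. The noise must not vanish on $Z$, which excludes pure mini-batch noise under exact interpolation. We do not treat momentum, and we cover $n=K$ only when $\eta_0$ is small. The threshold is exact for the fault rate, but has a logarithmic gap for the total number of freely timed flips.

The most useful next step would be to extend Theorem 4 to nonlinear models.

## A Proofs

### A.1 Response of the Vote

**Proof of Lemma 1.** Before masking, the $M$ bits in coordinate $i$ are independent with mean

$$t=\operatorname{erf}(S_i/\sqrt2)=\sqrt{2/\pi}\,S_i+O(|S_i|^3).$$

The expected majority is an odd multilinear polynomial in the means $\pm t$ of the masked bits. Each linear coefficient is the probability that $M-1$ fair coins tie. This gives the first claim, and the second follows using $|s_i|=1$.

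For the third claim, assume by symmetry that $t>0$, and let $a<M/2$ masks be negative. Replace $M-2a-1$ of the unflipped bits by fair coins. Since majority is monotone, this cannot increase its mean. Set aside one remaining unflipped bit.

The other $M-1$ bits have sum $Y'-Y''$, where $Y'$ and $Y''$ are independent, identically distributed, and take at most $(M+1)/2$ values. This sum is even and symmetric. By Cauchy–Schwarz it vanishes with probability at least $2/(M+1)$. Hence $\mathbb Es_i\ge2t/(M+1)\ge c\min\{S_i,1\}$. ∎

### A.2 Motion Across and Along the Minimisers

We work in a region $U$. For Theorems 3 and 4, $U=\mathbb R^d$. For Theorems 1 and 2, $U$ is the closed $\rho$-neighbourhood of the path $z$ or of the point $z_0$. Here $\rho>0$ is fixed so that the closed $2\rho$-neighbourhood is regular.

Since $\eta\le\varepsilon$, for small $\varepsilon$ the bounds of Assumption 3 hold within one step of $U$. Lipschitz and first-order Taylor bounds for $A$ and $r$ hold between any two points of $U$. In the compact case, boundedness handles pairs more than $\rho$ apart.

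Throughout, $\varepsilon$ is below a small constant and $x_0\in U$. Let $\tau$ be the minimum of $N$ and the first time that $x_k\notin U$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and define

$$q_k=\sqrt n\,r(x_k),\qquad w_k=\sqrt{\varepsilon+\|q_k\|^2},\qquad W_k=\exp(w_k/\sqrt\varepsilon).$$

Then $\eta\le\varepsilon\le\sqrt\varepsilon\le w_k$. For $k\le\tau$ we have $S_k=A(x_k)q_k$, so $c\|q_k\|\le\|S_k\|\le C\|q_k\|$. For $k<\tau$, Taylor's theorem gives

$$q_{k+1}=q_k-\varepsilon J(x_k)s_k+O(\varepsilon\eta).\tag{1}$$

**Lemma 2 (Confinement).** Against every blind minority,

$$\mathbb E_k[w_{k+1}-w_k]\le-c\varepsilon\min\{w_k,1\}+C\varepsilon^{3/2}\quad\text{on }\{k<\tau\},\tag{2}$$

$$\mathbb E[W_k\mathbf 1_{k\le\tau}]\le(1-\varepsilon)^k\,\mathbb EW_0+C.\tag{3}$$

*Proof.* Since $J^Tq_k=DS_k$, Lemma 1 gives

$$q_k^TJ\,\mathbb E_ks_k\ge c\min\{\|q_k\|^2,\|q_k\|\}.$$

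Also $\min\{\|q_k\|^2,\|q_k\|\}+\varepsilon\ge c\min\{w_k^2,w_k\}$. Taking squared norms in (1) therefore yields

$$\mathbb E_k[w_{k+1}^2-w_k^2]\le-c\varepsilon\min\{w_k^2,w_k\}+C\varepsilon^2(1+w_k).$$

Now (2) follows from $w_{k+1}-w_k\le(w_{k+1}^2-w_k^2)/(2w_k)$ and $w_k\ge\sqrt\varepsilon$.

By (1), $|w_{k+1}-w_k|\le C\varepsilon$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain

$$\mathbb E_kW_{k+1}\le\big(1-c\sqrt\varepsilon\min\{w_k,1\}+C\varepsilon\big)W_k.\tag{4}$$

If $w_k/\sqrt\varepsilon$ exceeds a large enough constant, the bracket is at most $1-\varepsilon$. Otherwise $W_k\le C$. In both cases $\mathbb E_kW_{k+1}\le(1-\varepsilon)W_k+C\varepsilon$ on $\{k<\tau\}$. Iterating gives (3). ∎

Call the start *warm* if $\mathbb EW_0\le C$. This holds when $f(x_0)\le C_0\eta/\sqrt n$, since then $\|q_0\|^2\le2C_0\varepsilon$. From a warm start, (3) gives

$$\mathbb E[w_k^a\mathbf 1_{k\le\tau}]\le C\varepsilon^{a/2}\qquad(1\le a\le6).\tag{5}$$

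We track motion along $Z$ through the Gauss–Newton corrected point

$$\Phi(x)=x-B(x)r(x).$$

It satisfies $\|x_k-\Phi(x_k)\|\le Cw_k/\sqrt n$. From a warm start, Jensen's inequality and (3) give $\mathbb E\max_{k\le\tau}w_k\le\sqrt\varepsilon\log(C(N+1))$. If $Q\le1$, then $N\le\eta^{-2}$. Since $\varepsilon/n\le\eta$, in that case

$$\mathbb E\max_{k\le\tau}\|x_k-\Phi(x_k)\|\le C\eta^{1/3}.\tag{6}$$

**Lemma 3 (The slow variable).** Let $P_{k,i}$ be the expected number of negative masks in coordinate $i$ at step $k$, given $\mathcal F_k$. From a warm start and against every blind minority, for $k\le\tau$,

$$\Phi(x_k)=\Phi(x_0)+\frac{2\kappa\eta}M\sum_{j<k}\Pi(x_j)(P_j\odot S_j)+\mathcal E_k,\qquad \mathbb E\max_{k\le\tau}\|\mathcal E_k\|\le C(Q+Q^2).$$

*Proof.* The derivative of $\Phi$ is $\Phi'=\Pi+O(\|r\|)$, and its second derivative is $O(1+\|r\|)$. Hence

$$\Phi(x_{k+1})-\Phi(x_k)=-\eta\Phi'(x_k)s_k+O(\eta^2(1+w_k)).$$

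By Lemma 1,

$$\mathbb E_ks_k=\kappa S_k-\frac{2\kappa}MP_k\odot S_k+O(w_k^3),\qquad\|\mathbb E_ks_k\|\le Cw_k.$$

The honest term disappears under $\Pi$, because $\Pi S_k=\Pi Aq_k=0$. Thus

$$-\eta\Phi'(x_k)\,\mathbb E_ks_k=\frac{2\kappa\eta}M\Pi(x_k)(P_k\odot S_k)+O\big(\eta w_k^3+\eta w_k^2/\sqrt n\big).$$

By (5) and $\varepsilon/\sqrt n=\eta$, the remainders have total expected norm $O(N\eta^2+N\eta\varepsilon^{3/2})$. What remains is the martingale with increments $-\eta\Phi'(x_k)(s_k-\mathbb E_ks_k)\mathbf 1_{k<\tau}$. These have second moment $O(\eta^2)$, so Doob's inequality bounds the martingale's expected maximum by $C\eta\sqrt N$. ∎

### A.3 Steering Guarantees

Write the threshold in Algorithm 1 as $b=\theta\sqrt\varepsilon$, where $\theta=Mu_{\max}/R+\varepsilon^{1/20}$. We may assume that $\varepsilon$ is small, $\theta\le1$, $R\ge1$, $Q\le1$ and $x_0\in U$, since otherwise Theorem 1 is trivial for large $C$. In particular $N\ge1/(\eta\sqrt\varepsilon)\ge\varepsilon^{-3/2}\ge\ell$. The start is warm.

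**Lemma 4 (Gradient components are rarely tiny).** Against every blind minority and for each $i$,

$$\frac1N\sum_{k<N}\mathbb P\big[k<\tau,\ |\kappa S_{k,i}|\le2b\big]\le C\theta.$$

*Proof.* Put $X_k=\kappa S_{k,i}$. Let $a^T$ be row $i$ of $AJ=D^{-1}H$ at $x_k$. Regularity gives $\|a\|\le C$ and $c\le a^T\Gamma a\le C$. From (1), $S_k=A(x_k)q_k$, and the Lipschitz property of $A$,

$$X_{k+1}-X_k=-\kappa\varepsilon\,a^Ts_k+O(\varepsilon w_k)\qquad(k<\tau).\tag{7}$$

In particular $|\mathbb E_k[X_{k+1}-X_k]|\le C\varepsilon w_k$.

We next bound the second moment of this increment from below. Condition also on the masks, and let $\xi\sim\mathcal N(0,\Gamma)$ be the standardised noise of one honest worker. Its bit in coordinate $l$ is $\operatorname{sign}(S_{k,l}+\xi_l)$. This bit affects the vote only when the other workers tie, an event independent of $\xi$. Since $\mathbb E[\xi\mid\xi_l]=\xi_l\Gamma e_l$,

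$$\mathbb E[s_{k,l}\,\xi]=\mathbb P[\text{tie}]\,\sqrt{2/\pi}\,e^{-S_{k,l}^2/2}\,\Gamma e_l=\big(\kappa/M+O(w_k)\big)\Gamma e_l.$$

Therefore $\mathbb E_k[(a^Ts_k)(a^T\xi)]\ge c-Cw_k$. By Cauchy–Schwarz and (7), there is a constant $w_*>0$ such that

$$\mathbb E_k(X_{k+1}-X_k)^2\ge c\varepsilon^2\qquad\text{when }k<\tau\text{ and }w_k\le w_*.$$

We finish with a discrete version of Tanaka's local time argument. The function $\psi(t)=\sqrt{t^2+b^2}$ is convex and 1-Lipschitz, and $\psi''\ge c/b$ on $[-3b,3b]$. Let

$$G_k=\{k<\tau,\ |X_k|\le2b,\ w_k\le w_*\}.$$

On $G_k$ we have $|X_{k+1}-X_k|\le C\varepsilon\le b$. Using Taylor's theorem on $G_k$ and convexity elsewhere, for $k<\tau$,

$$\mathbb E_k[\psi(X_{k+1})-\psi(X_k)]\ge-C\varepsilon w_k+\frac{c\varepsilon^2}b\mathbf 1_{G_k}.$$

Also $\psi(X_\tau)\le Cw_\tau$. By (2) and $N\varepsilon\ge1$, we have $\mathbb Ew_\tau\le w_0+CN\varepsilon^{3/2}\le CN\varepsilon^{3/2}$. Summing over $k<\tau$ and using (5),

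$$\frac{c\varepsilon^2}b\sum_k\mathbb P[G_k]\le CN\varepsilon^{3/2}.$$

Hence $\sum_k\mathbb P[G_k]\le C\theta N$. Finally, (5) gives $\mathbb P[k<\tau,\ w_k>w_*]\le C\varepsilon\le C\theta$. ∎

**Lemma 5 (The broadcasts reveal the gradient).** Under Algorithm 1, for each $i$,

$$\frac1N\sum_{k<N}\mathbb E\big[(p_{k,i}-\kappa S_{k,i})^2\mathbf 1_{k<\tau}\big]\le C\varepsilon^{6/5}\log(1/\varepsilon).$$

*Proof.* Within each block, Step 1 is the forecaster of Vovk (2001) and Azoury and Warmuth (2001). We use its regret bound (Vovk, 2001, Theorem 1). For any finite sequence of features $\phi_k$ and labels $y_k\in[-Y,Y]$, and any vector $\beta$, its forecasts satisfy

$$\sum_k(p_k-y_k)^2-\sum_k(\beta^T\phi_k-y_k)^2\le\|\beta\|^2+Y^2\log\det\Big(I+\sum_k\phi_k\phi_k^T\Big).\tag{8}$$

Our labels $y_k=\tilde s_{k,i}$ equal $s_{k,i}/\bar v_i$ and are bounded by $3$. By Lemma 1, their conditional means are $\bar y_k:=\mathbb E_ky_k=\kappa S_{k,i}+O(w_k^3)$.

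Consider a block starting at $k'<\tau$. For $k<\tau$ in this block, put

$$\Delta_k=\sqrt n(x_k-x_{k'})=-\varepsilon\sum_{j=k'}^{k-1}s_j\mathbf 1_{j<\tau}.$$

Split the sum into a martingale with bounded increments and its drift. By Azuma's inequality, Lemma 1 and (5),

$$\|\Delta_k\mathbf 1_{k<\tau}\|_{L^4}\le C\big(\varepsilon\sqrt\ell+\ell\varepsilon^{3/2}\big)\le C\varepsilon^{3/10}.$$

Taylor's theorem gives

$$S_k-S_{k'}=A(x_{k'})(q_k-q_{k'})+\big(A(x_k)-A(x_{k'})\big)q_k=(AJ)(x_{k'})\Delta_k+O(\|\Delta_k\|^2+w_k^2).$$

Choose $\beta=\kappa\,\big(S_{k',i},\ \text{row }i\text{ of }(AJ)(x_{k'})\big)$. This vector is $\mathcal F_{k'}$-measurable, and $\mathbb E[\|\beta\|^2\mathbf 1_{k'<\tau}]\le C$. The preceding estimates and (5) give

$$\mathbb E\big[(\beta^T\phi_k-\bar y_k)^2\mathbf 1_{k<\tau}\big]\le C\varepsilon^{6/5}.$$

Apply (8) to the steps of the block that precede $\tau$. Since $\|\phi_k\|\le1+\varepsilon\ell\sqrt d$, the log determinant is $O(\log(1/\varepsilon))$. Both $p_{k,i}$ and $\beta^T\phi_k$ are $\mathcal F_k$-measurable. Taking expectations therefore replaces $y_k$ by $\bar y_k$ on the left of (8), because the conditional variances cancel.

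It follows that the block contributes $O(\log(1/\varepsilon)+\ell\varepsilon^{6/5})=O(\log(1/\varepsilon))$ to $\sum_k\mathbb E[(p_{k,i}-\bar y_k)^2\mathbf 1_{k<\tau}]$. There are at most $2N/\ell$ blocks. Finally, $\mathbb E[(\bar y_k-\kappa S_{k,i})^2\mathbf 1_{k<\tau}]\le C\varepsilon^3$ by (5). ∎

**Proof of Theorem 1.** Under Algorithm 1, $P_{k,i}=\frac\delta2(1+\zeta_{k,i})$. Write $u_k=u(k/N,x_k)$. Since $\Pi S_k=0$,

$$\frac{2\kappa\eta}M\Pi(x_k)(P_k\odot S_k)=\frac1N\Pi(x_k)\hat u_k,\qquad \hat u_{k,i}=u_{k,i}\frac{\kappa S_{k,i}}{p_{k,i}}\mathbf 1_{|p_{k,i}|\ge b}.$$

If $|p_{k,i}|<b$, then either $|\kappa S_{k,i}|\le2b$ or $|p_{k,i}-\kappa S_{k,i}|>b$. So in all cases

$$|\hat u_{k,i}-u_{k,i}|\le u_{\max}\Big(\frac{|p_{k,i}-\kappa S_{k,i}|}b+\mathbf 1_{|\kappa S_{k,i}|\le2b}\Big).$$

Lemmas 4 and 5, Cauchy–Schwarz and $b\ge\varepsilon^{11/20}$ now give

$$\frac1N\,\mathbb E\sum_{k<\tau}\|\hat u_k-u_k\|\le C\Big(\varepsilon^{1/20}\sqrt{\log(1/\varepsilon)}+\theta\Big)\le C\Big(\frac1R+\varepsilon^{1/21}\Big).$$

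Let $\mathcal B=\|x_0-z_0\|+1/R+\varepsilon^{1/21}+Q$. Combining the last bound with Lemma 3 and (6), for $k\le\tau$,

$$x_k=z_0+\frac1N\sum_{j<k}\Pi(x_j)u(j/N,x_j)+\mathcal E'_k,\qquad\mathbb E\max_{k\le\tau}\|\mathcal E'_k\|\le C\mathcal B.$$

The map $(t,x)\mapsto\Pi(x)u(t,x)$ is bounded and Lipschitz on $[0,1]\times U$. The points $z(k/N)$ therefore satisfy the same recursion with error $O(1/N)=O(\mathcal B)$. The discrete Gronwall inequality yields

$$\mathbb E\max_{k\le\tau}\|x_k-z(k/N)\|\le C\mathcal B.$$

If $\tau<N$, this maximum exceeds $\rho$. Hence $\mathbb P[\tau<N]\le C\mathcal B$ by Markov's inequality, and the theorem follows. ∎

### A.4 The Threshold

**Proof of Theorem 2.** If $\varepsilon$ is not small, then $\|x_k-x_0\|\le N\eta\sqrt d\le CQ$ and we are done. We may also assume $Q\le1$ and $x_0\in U$. The adversary's term in Lemma 3 has norm at most

$$C\eta\sum_{j<\tau}\|P_j\|_1w_j.\tag{9}$$

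At fault rate $\delta$ we have $\|P_j\|_1\le Md\delta$, so (5) bounds the expectation of (9) by $CR$.

For a budget of $F$ flips, put $L=2\log(1/\eta)$. The inequality $t\le L+e^{t-L}$ gives $w_j\le\sqrt\varepsilon(L+\eta^2W_j)$. We have $\mathbb E\sum_j\|P_j\|_1\le F$, $\|P_j\|_1\le Md$ and $N\eta^2\le1$. By (3), the expectation of (9) is at most $C\eta\sqrt\varepsilon(FL+1)$.

In both cases, Lemma 3 and (6) give the required bound on $\mathbb E\max_{k\le\tau}\|x_k-z_0\|$. The event $\{\tau<N\}$ is handled as in Theorem 1. ∎

**Proof of Theorem 3.** Here $U=\mathbb R^d$ and $\varepsilon\to0$. The schedule gives

$$K\eta^2=\eta_0^2,\qquad K\eta\varepsilon^{3/2}\le C,\qquad K\eta\sqrt\varepsilon=\eta_0^{3/2}(nK)^{1/4}.\tag{10}$$

*Geometry of $Z$.* For $x\in\mathbb R^d$, solve $\dot\chi=-B(\chi)\,r(x)$ with $\chi(0)=x$. The map $B$ is bounded and Lipschitz, and $JB=I$. Hence $r(\chi(t))=(1-t)r(x)$, and the flow on $[0,1]$ is a deformation retraction of $\mathbb R^d$ onto $Z$. In particular $\operatorname{dist}(x,Z)\le C\|r(x)\|$.

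Thus $Z$ is a contractible $C^3$ manifold without boundary, of dimension $d-m\ge1$. Any two of its points are joined by a $C^2$ path in $Z$. It is not compact, since a compact manifold without boundary has non-zero top homology modulo 2. Being closed in $\mathbb R^d$, it is unbounded.

*(a)* Let $k_0=\lceil w_0\varepsilon^{-3/2}\rceil$. Since $w_0\le C\sqrt n$, we have $k_0\le C/(\eta\sqrt\varepsilon)\le CK^{3/4}$. By (3), $\mathbb EW_k\le C$ for $k\ge k_0$. Hence

$$\mathbb Ef(x_k)\le\frac{\mathbb Ew_k^2}{2n}\le\frac{C\varepsilon}n\le\frac C{\sqrt{nK}}.$$

*(c)* Sum (2) over $k<k_0$ and use Lemma 1:

$$\eta\sum_{k<k_0}\mathbb E\|\mathbb E_ks_k\|\le C\eta\sum_{k<k_0}\mathbb E\min\{w_k,1\}\le C\frac\eta\varepsilon\big(w_0+k_0\varepsilon^{3/2}\big)\le C.$$

The martingale part of $x_{k_0}-x_0$ has expected norm $O(\eta\sqrt{k_0})=O(1)$. So $\mathbb E\|x_{k_0}-x_0\|\le C$.

From time $k_0$ the start is warm, and $Q\le C$ by (10). Lemma 3, (5) and (9) give

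$$\mathbb E\|x_k-x_0\|\le C\big(1+\delta K\eta\sqrt\varepsilon\big)\qquad(k_0\le k\le K).\tag{11}$$

By (10), this is the stated bound. If $\delta(nK)^{1/4}$ is bounded along a subsequence, Markov's inequality rules out $x_K\to y$ for every sufficiently distant $y\in Z$.

*(b)* Set

$$N=\Big\lfloor\min\Big\{\frac K{\sqrt{\delta K\eta\sqrt\varepsilon}},\ \frac{F_K}{d\delta}\Big\}\Big\rfloor.$$

Then $N/K\to0$ and $R\to\infty$, and (10) gives $Q\to0$. The listener is honest until time $K-N$, so it flips at most $d\delta N\le F_K$ bits in expectation.

Let $X=x_{K-N}$ and fix an integer $j\ge1$. Apply Markov's inequality to (a), and to (11) with $\delta=0$. This gives constants $C_0$ and $\rho_j$ such that, for large $K$, with probability at least $1-1/j$,

$$f(X)\le C_0\eta/\sqrt n\qquad\text{and}\qquad\|X-x_0\|\le\rho_j.$$

On this event $X$ is within $o(1)$ of the compact set $Z_j=\{z\in Z:\|z-x_0\|\le\rho_j+1\}$.

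For each $z\in Z_j$, choose a $C^2$ path $\gamma_z$ in $Z$ from $z$ to $y$. Let $C_z$ be the constant of Theorem 1 for $u=\dot\gamma_z$. Finitely many of the open balls with centre $z$ and radius $1/(jC_z)$ cover $Z_j$, and hence cover a neighbourhood of it.

The listener picks one of these balls containing $X$, if there is one, and runs Algorithm 1 with the corresponding $u$. Theorem 1, applied conditionally on $\mathcal F_{K-N}$, gives

$$\limsup_{K\to\infty}\ \mathbb E\min\{1,\|x_K-y\|\}\le2/j.$$

Letting $j$ grow sufficiently slowly with $K$ completes the proof. ∎

### A.5 Robustness with Weight Decay

**Proof of Theorem 4.** Now $r(x)=J(x-x^\dagger)$, and $A$, $B$ and $\Pi$ are constant. Let $q'=q_k-\varepsilon Js_k$ be the update without weight decay. Then

$$q_{k+1}=(1-\eta\lambda)q'-\varepsilon\lambda J(x^\dagger+\eta s_k),\qquad\text{so}\qquad\|q_{k+1}\|\le\|q'\|+C\varepsilon^{3/2}.$$

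Weight decay thus multiplies $W_{k+1}$ by at most $e^{C\varepsilon}$, which changes only the constants in (4). Therefore (3) still holds, and (5) holds for $k\ge k_0$, with $k_0$ as in the proof of Theorem 3. This proves the loss bound.

The optimality condition for $x^\dagger$ places it in the range of $A$, so $\Pi x^\dagger=0$. Consequently

$$x_K-x^\dagger=\Pi x_K+Br(x_K),\qquad\mathbb E\|Br(x_K)\|\le C\sqrt\varepsilon.$$

The first term obeys the recursion $\Pi x_{k+1}=(1-\eta\lambda)\Pi x_k-\eta\Pi s_k$. Unrolling it from time $k_0$ gives three contributions.

- *Initial value.* We have $\|\Pi x_{k_0}\|\le C(1+\eta k_0)\le C/\lambda$. This is damped by $(1-\eta\lambda)^{K-k_0}\le e^{-cK^{1/4}}$, leaving $O(\varepsilon^{1/4})$.
- *Drift.* Lemma 1 and $\Pi S_k=0$ give $\|\Pi\,\mathbb E_ks_k\|\le C(\delta w_k+w_k^3)$. By (5), the drift contributes at most $C(\delta\sqrt\varepsilon+\varepsilon^{3/2})/\lambda=C(\delta+\varepsilon)$ in expectation.
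- *Fluctuation.* The martingale terms have total second moment at most $C\eta^2/(\eta\lambda)\le C\sqrt\varepsilon$.

Adding these gives $\mathbb E\|x_K-x^\dagger\|\le C(\delta+\varepsilon^{1/4})$. ∎
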